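# Exactly Unbiased OHLC Volatility Estimators under Unknown Stationary Trading

Claude

*Autonomous unpublished manuscript*

**Abstract.** Recorded highs and lows are extremes over finitely many noisy trades, which biases the usual open-high-low-close (OHLC) estimators. We show that this bias can be removed exactly, without knowing the number or the times of the trades. The log-price is a driftless Wiener process whose open and close are observed without error at fixed times. The trades and their errors form an arbitrary stationary process, independent of the price, with errors below a known bound. We determine all symmetric estimators of polynomial growth that are unbiased under every such process. They include closed-form volatility and variance estimators whose variance never exceeds that of the estimators based on the close. Under continuous error-free trading, the volatility estimator is more efficient than that of Garman and Klass and comes within 1% of the lowest bound computed by Saichev, Sornette and Filimonov. If arbitrary nonstationary trading is allowed, only estimators based on the close remain unbiased.

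## 1. Introduction

For most assets and most of their history, volatility has to be measured from four numbers per period: the open, high, low and close. Saichev, Sornette and Filimonov (2009) found the most efficient homogeneous way to use these numbers when the law of the price is known. They also observed that a finite number of transactions biases OHLC estimators, and they named market microstructure as a next step for the theory.

This bias is large. With 99 randomly timed trades in a day, the Rogers–Satchell estimator misses 21% of the variance on average (Section 4.3). Averaging over days does not reduce the loss, and an OHLC record does not say how many trades took place or when.

Here we show that the record nevertheless contains what is needed to cancel the bias. Let $H,L,C$ be the high, low and close of the log-price, measured from the open. Let $K\in\{0,1,2\}$ be the number of wicks of the candlestick, that is, the number of inequalities $H>\max(0,C)$ and $L<\min(0,C)$ that hold. Consider

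$$
\hat\sigma=\sqrt{\frac\pi2}\Big[|C|+\theta\Big(H-L-\big(1+\tfrac K2\big)|C|\Big)\Big],\qquad
\hat D=C^2+\alpha\Big[H(H-C)+L(L-C)-\tfrac K2C^2\Big], \tag{1}
$$

with $\theta\approx0.647$ and $\alpha\approx0.858$. For a driftless Wiener process observed at the open, at the close and at the trades, these estimators are exactly unbiased for the volatility and the variance under **every stationary process of trade times independent of the price**. The trades may be sparse, clustered or long-range dependent. A simple modification also removes the effect of arbitrary stationary trade errors, such as bid–ask bounce, if a bound on their size is known.

The main tool is a reflection principle that survives stationary sampling. It leads to a necessary and sufficient condition for a symmetric estimator of polynomial growth to have this property.

The closest earlier work is the following. Garman and Klass (G&K) (1980) tabulated the bias of their estimator against the number of transactions. Rogers and Satchell (R&S) (1991) gave an approximate correction that uses this number. Asmussen, Glynn and Pitman (1995) found the limit law of the error in the maximum on a fine grid. Christensen and Podolskij (2007) rescaled the squared range exactly for a known number of equally spaced prices, and Christensen, Podolskij and Vetter (2009) added a noise correction estimated from tick data. These corrections all need information beyond the four prices. Ardia, Guidotti and Kroencke (2024) used coincidences of the open or close with the high or low to account for infrequent trading in a different problem, the estimation of spreads.

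Under continuous trading $K=2$, and (1) reduces to known estimators. The first is that of Li, Wang and Zhang (2024), and the second is a combination of the kind used by Yang and Zhang (2000). In that case our uniform law (Theorem 3.1(i)) is classical, see Pitman (1975), and Meilijson (2011) discussed the related estimator $(2H-C)^2/3$. To our knowledge, the extension to unknown trading, the correction by $K$ and the classification are new.

Section 2 sets out the model. Section 3 derives the law of the wicks and describes all the estimators whose mean does not depend on the trading. Section 4 studies their efficiency. Section 5 examines departures from the model, and Section 6 concludes. The Appendix collects the formulas for the extremes of sampled Wiener processes.

## 2. Prices recorded at trades: model, definitions and properties

### 2.1. Trading schemes

The log-price is $X(t)=\sigma W(t)$, $0\le t\le1$, where $W$ is a standard Wiener process and $\sigma>0$ is unknown. The open $X(0)=0$ and the close $C=X(1)$ are observed exactly, as in idealized opening and closing auctions. We fix a known number $\eta\ge0$.

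**Definition 2.1.** A *trading scheme* is a simple, locally finite marked point process $\{(t_i,\varepsilon_i)\}$ on the real line. It is independent of $W$, its law is invariant under time shifts, and $|\varepsilon_i|\le\eta$. Trade $i$ *prints* the value $X(t_i)+\varepsilon_i$. The high $H$ and the low $L$ are the largest and smallest of $0$, $C$ and the prints with $0<t_i<1$. We also count as a scheme *continuous trading*, in which $H$ and $L$ are the extremes of the whole path.

**Example 2.1.** Poisson processes and stationary renewal, Cox and Hawkes processes are schemes. So are a regular grid with uniformly random phase, a fixed number of independent uniform times repeated periodically, and the empty process. The errors may depend on each other and on the durations between trades. A grid anchored at the opening time is not stationary.

**Remark 2.1.** Our results hold for each $\sigma$ and each scheme separately. Both may therefore be random, mutually dependent and different from day to day, as long as they are independent of $W$ and the scheme is stationary given $\sigma$.

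### 2.2. Wicks and OHLC estimators

The upper wick, the lower wick and the body of the candlestick are

$$
U=H-\max(0,C),\qquad V=\min(0,C)-L,\qquad B=|C|.
$$

We denote their values by $u,v,b$ and put

$$
w=u+v+b,\qquad z=u-v,
$$

so that $w$ is the value of the range $H-L$.

On $\{U>0\}$ the high is printed by a trade inside $(0,1)$. On $\{U>0,V>0\}$ the high and low are printed by two different trades. Conditioning on the scheme shows that $(U,C)$ has a density on the first event and $(U,V,C)$ has a density on the second. For continuous trading this is classical.

**Definition 2.2.** An *OHLC estimator* is a Borel function $F(U,V,B)$ that is symmetric in $U,V$ and bounded in absolute value by a polynomial in the range.

The symmetry says that the estimate does not change when the path is turned upside down or run backwards. The Parkinson (1980), G&K and R&S estimators all have this form. For instance,

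$$
\hat D_{\rm RS}=U(U+B)+V(V+B).
$$

Every OHLC estimator splits uniquely as

$$
F(u,v,b)=\Phi(b)+f(u,b)+f(v,b)+G(u,v,b), \tag{2}
$$

where $\Phi(b)=F(0,0,b)$ and $f(u,b)=F(u,0,b)-\Phi(b)$. The term $f(u,b)$ vanishes when $u=0$, and $G$ vanishes unless both wicks are present.

### 2.3. Robust estimators

**Definition 2.3.** An OHLC estimator is *robust* if, for each $\sigma$, its expectation is the same under all trading schemes.

The empty scheme shows that the common value is $\mathrm E[\Phi(B)]$. Let $m_p=\mathrm E|W(1)|^p$ for $p>0$. By uniqueness of Laplace transforms, $\mathrm E[\Phi(B)]=\sigma^p$ for all $\sigma$ only if $\Phi(b)=b^p/m_p$ almost everywhere. Thus $F$ is unbiased for $\sigma^p$ under every scheme exactly when it is robust and has this $\Phi$.

## 3. Description of all robust OHLC estimators

### 3.1. The law of the wicks

We write $\varphi_s$ for the centered Gaussian density with variance $s$.

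**Theorem 3.1.** *Under every trading scheme, the following hold.*

*(i) On $\{U>\eta\}$, the density of $(U,C)$ depends only on $|c|+2u$. Hence, given $U>\eta$ and $\Pi=B+2(U-\eta)$, the close $C$ is uniform on $(-\Pi,\Pi)$. The same is true for $V$.*

*(ii) On $\{U>\eta,V>\eta\}$, the density of $(U,V,B)$ is, for almost every fixed $w$, the sum of a function of $b$ and a function of $z$.*

**Proof.** (i) Fix $c$ and $u>\eta$, and put $h=\max(0,c)+u$. No trade can print above $h$ while $X<h-\eta$. So the event $\{H>h\}$ is decided between the first and the last visit of $X$ to $h-\eta$.

Between these two times the path is a Brownian bridge from $h-\eta$ to itself (Appendix A.1). The scheme is independent of the path and stationary. Therefore the probability that this bridge prints above $h$ depends on its duration $t$, but neither on its starting time nor on $h$. Call this probability $r(t)$.

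Let $\tau_x$ be the density of the first passage time of $X$ to the level $x>0$, and put $\tilde r(t)=\varphi_{\sigma^2t}(0)r(t)$. Formula (A.1) and the identity $\tau_x*\tau_y=\tau_{x+y}$ give

$$
\frac{\Pr\{U>u,\ C\in dc\}}{dc}
=(\tau_{h-\eta}*\tilde r*\tau_{h-\eta-c})(1)
=(\tau_{|c|+2(u-\eta)}*\tilde r)(1). \tag{3}
$$

Since $\tilde r$ is integrable on $(0,1)$, the right side is a smooth function of $|c|+2u$. Differentiating in $u$ proves (i) for $U$. Changing the signs of $X$ and of the errors proves it for $V$.

(ii) Let also $v>\eta$ and $l=\min(0,c)-v$, and put

$$
S=\Pr\{U>u,\ V>v,\ C\in dc\}/dc .
$$

This event is decided between the first and the last visit of $X$ to the boundary of $I=(l+\eta,h-\eta)$, an interval of width $d=w-2\eta$. Label its upper and lower endpoints $+1$ and $-1$. As before, (A.1) and stationarity give

$$
S=\sum_{i,j=\pm1}\big(e_i^{0}*e_j^{c}*\tilde r_{ij}\big)(1).
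$$

Here $e_i^x$ is the density of exit from $I$ through endpoint $i$ when starting at $x$. The functions $\tilde r_{ij}(t)$ depend on $(u,v,c)$ only through $w$.

Let $x_0$ and $x_1$ be the positions of $0$ and $c$ relative to the center of $I$. Then $x_1-x_0=c$ and $x_0+x_1=-z$. By (A.2), the Laplace transform of $e_i^0*e_j^c$ is

$$
\frac{\cosh k(d+ix_0+jx_1)-\cosh k(ix_0-jx_1)}{2\sinh^2kd}.
$$

For fixed $w$, one term of the numerator depends only on $c$ and the other only on $z$. So the mixed second differences in $(c,z)$ of this transform vanish. The same then holds for $e_i^0*e_j^c$, and hence for $S$.

In the coordinates $(w,c,z)$ we thus have $\partial_c\partial_zS=0$ in the sense of distributions. On each of the regions $c>0$ and $c<0$, the density of $(U,V,C)$ is $\partial_u\partial_vS=(\partial_w^2-\partial_z^2)S$. It is therefore also annihilated by $\partial_c\partial_z$, and so is its restriction to almost every slice of constant $w$. The slices are convex, so on each of them the density is a function of $c$ plus a function of $z$. Adding the contributions of $c=b$ and $c=-b$ proves (ii). $\square$

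Under continuous trading with $\eta=0$, equation (3) is the usual reflection principle. A general scheme changes the function $\tilde r$ and nothing else.

### 3.2. The classification

**Theorem 3.2.** *An OHLC estimator (2) is robust if and only if the following conditions hold almost everywhere.*

*(a) $f(u,b)=0$ for $u\le\eta$, and $G(u,v,b)=0$ for $\min(u,v)\le\eta$.*

*(b) For $x>0$,*
$$\int_0^{x/2}f(u,x-2u)\,du=0 .$$

*(c) For $x,b,z>0$,*
$$\int_0^xG(u,x-u,b)\,du=0,\qquad\int_0^{x/2}G(z+v,v,x-2v)\,dv=0 .$$

*Conditions (b) and (c) already follow if, for each $\sigma$, the expectation of $F$ under error-free Poisson trading does not depend on the intensity. In particular, for $\eta=0$, an estimator that is unbiased at all Poisson intensities is unbiased under every trading scheme.*

**Proof.** *Sufficiency.* By (a), the expectation of $f(U,B)$ involves only the region $u>\eta$. There the density is constant on each line $b+2u=x$, by Theorem 3.1(i). So (b) gives $\mathrm Ef(U,B)=0$, and likewise $\mathrm Ef(V,B)=0$.

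For $G$, fix $w$ and put $d=w-2\eta$. Since $G$ is even in $z$, we may fold the slice onto the triangle $\{b,z>0,\ b+z<d\}$. For almost every $w$, the folded density is integrable there and has the form $p_1(b)+p_2(z)$.

Integrability on the square $(0,d/2)^2$ makes $p_1$ and $p_2$ integrable on $(0,d/2)$. Every point of the triangle has $b<d/2$ or $z<d/2$, so both terms are separately integrable on the triangle. The function $G$ is bounded there. By (c), it integrates to zero along almost every line of constant $b$ and almost every line of constant $z$. Fubini's theorem gives zero on the slice, and integration over $w$ gives $\mathrm EG=0$.

*Necessity of (b) and (c).* Let $\mu_n$ be the expectation of $F$ with $n$ independent uniform error-free trades. The sequence $\mu_n$ is bounded, and the expectation at Poisson intensity $\lambda$ is $e^{-\lambda}\sum_n\mu_n\lambda^n/n!$. If this is constant in $\lambda$, then $\mu_n=\mu_0$ for all $n$. So $F-\Phi$ has mean zero for all $n$ and $\sigma$.

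Appendix A.2 mixes these laws over $n$ and $\sigma$. Integrating $F-\Phi$ against the resulting densities (A.4) and (A.5) gives, for all $k>0$ and $0<\rho<1$,

$$
2\rho\iint f\,e^{-k(b+2u)}\,du\,db
+k\sum_{j\ge2}(-\rho)^jn_j\iiint G\,e^{-jkw}\cosh(ky_j)\,du\,dv\,db=0. \tag{4}
$$

Here $(n_j,y_j)=(j^2,b)$ for even $j$, and $(n_j,y_j)=(j^2-1,z)$ for odd $j$. The series converges absolutely because $|y_j|\le w$. Every coefficient of this power series in $\rho$ must vanish. The first one gives (b), by uniqueness of Laplace transforms.

Now fix $\xi>0$. The function

$$
\zeta\mapsto\iiint G\,e^{-\xi w}\cosh(\zeta b)\,du\,dv\,db
$$

is analytic for $|\mathrm{Re}\,\zeta|<\xi$. Taking $k=\xi/j$ in the coefficient of $\rho^j$ shows that it vanishes at $\zeta=\xi/j$ for every even $j$. These points accumulate at $0$, so it vanishes identically.

For imaginary $\zeta$, this is the Laplace–cosine transform of the integral of $G$ at fixed $(w,b)$. That integral is therefore zero, which is the first identity in (c). The odd coefficients give the second identity in the same way, since $G$ is even in $z$.

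*Necessity of (a) for $f$.* Take one uniform trade with a constant error $\varepsilon\in[0,\eta]$. At most one wick is present, so $G=0$. Integrate the zero mean of $F-\Phi$ against $se^{-k^2s/2}ds$, where $s=\sigma^2$, and use

$$
\int_0^\infty e^{-k^2s/2}\varphi_s(x)\,ds=e^{-k|x|}/k. \tag{5}
$$

The increments $x_1,x_2$ of $X$ before and after the trade then carry the weight $e^{-k(|x_1|+|x_2|)}$, up to a constant. For an upper wick $u$,

$$
|x_1|+|x_2|=|u-\varepsilon|+|u+b-\varepsilon|=\max(b,\,|b+2u-2\varepsilon|).
$$

For a lower wick $u$ the sum is $b+2u+2\varepsilon$, and this contribution vanishes by (b). Inverting the Laplace transform in $k$, we obtain

$$
\iint f\,\mathbf 1\{b<y,\ |b+2u-2\varepsilon|<y\}\,du\,db=0\qquad(y>0,\ 0\le\varepsilon\le\eta). \tag{6}
$$

Put $M(x,y)=\iint f\,\mathbf 1\{b+2u<x,\ b<y\}\,du\,db$. By (b), $M(x,y)=0$ for $x\le y$. By (6), $M(x,y)=M(x-2y,y)$ for $y\le x\le y+2\eta$. Iteration gives $M=0$ for $x\le y+2\eta$. Taking the mixed derivative shows that $f=0$ almost everywhere on $\{u\le\eta\}$.

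*Necessity of (a) for $G$.* The terms in $f$ now have mean zero under every scheme, so $G$ has too. For $0<x,y<w$, let $G_w(x,y)$ be the value of $G$ on the candlestick with range $w$, $H=x$ and $C-L=y$. Set it to zero elsewhere. Exchanging $x$ and $y$ exchanges the wicks, so $G_w$ is symmetric.

Take trades at the times $\{T,T+g\}+2\mathbb Z$, where $0<g<1$ and $T$ is uniform on $(0,2)$. Give each the error $\varepsilon\in[0,\eta]$. Two wicks require $0<T<1-g$. If the high comes first, the three increments of $X$ have sizes $|x-\varepsilon|$, $w$, $y+\varepsilon$. If the low comes first, they have sizes $x+\varepsilon$, $w$, $|y-\varepsilon|$, where $x,y$ refer to the inverted candlestick. The two cases contribute equally, by the symmetry of $G_w$ and the substitution $T\to1-g-T$.

The numbers $s=\sigma^2(1-g)$ and $s'=\sigma^2g$ vary freely in $(0,\infty)$. Integrating over $s$ with (5) gives

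$$
\int_0^\infty\varphi_{s'}(w)\iint G_w(x,y)\,e^{-k|x-\varepsilon|-ky}\,dx\,dy\,dw=0 .
$$

Since $s'$ is arbitrary, the inner integral vanishes for almost every $w$. This holds first for rational $(k,\varepsilon)$, and then for all $(k,\varepsilon)$ by continuity.

Applying $k^2-\partial_\varepsilon^2$ gives $\int G_w(x,y)e^{-ky}dy=0$ for almost every $x\in(0,\eta)$. Hence $G_w(x,y)=0$ almost everywhere on $\{x<\eta\}$. Finally, $G(u,v,b)=G_{u+v+b}(u,v)$, and symmetry completes (a). $\square$

**Remark 3.1.** By (a), an estimator that is robust for every $\eta$ is almost surely a function of the close alone. A bound on the errors is therefore necessary.

### 3.3. Which classical estimators can be corrected

Under continuous trading both wicks are almost surely present. An estimator designed for that case can be redefined on the other candlesticks without changing its efficiency there. The next theorem says when such a change can make a quadratic estimator robust.

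**Theorem 3.3.** *Let $\eta=0$, and let*

$$
Q=a_1(U^2+V^2)+a_2B(U+V)+a_3B^2+a_4UV
$$

*be unbiased for $\sigma^2$ under continuous trading. A robust estimator that agrees with $Q$ when $U,V>0$ exists if and only if $a_4=0$.*

**Proof.** Suppose $a_4=0$. Take $\Phi=b^2$, $G=0$, and $f=a_1u^2+a_2ub+(a_3-1)b^2/2$ for $u>0$. The integral in (b) is a constant multiple of $x^3$. By Theorem 3.1(i), the constant is zero because $Q$ is unbiased under continuous trading. So the estimator is robust.

Conversely, an estimator that agrees with $Q$ for $u,v>0$ has $G=a_4uv+\chi(u,b)+\chi(v,b)$ for some function $\chi$. The first identity in (c) forces $\chi=-a_4u^2/4$. The second then reads

$$
a_4\int_0^{x/2}(2v^2+2zv-z^2)\,dv=0
$$

for almost all $x,z$. Hence $a_4=0$. $\square$

**Example 3.1.** The R&S estimator can be corrected, and becomes $\hat D_{\rm RS}+(1-K/2)C^2$. The Parkinson and G&K variance estimators have $a_4\ne0$ and cannot.

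## 4. Properties of robust volatility and variance estimators

### 4.1. Bias and variance under an arbitrary scheme

Shorten each wick by the error bound:

$$
U_\eta=\max(U-\eta,0),\qquad V_\eta=\max(V-\eta,0),\qquad K=\mathbf 1\{U>\eta\}+\mathbf 1\{V>\eta\}.
$$

For $p>0$ and $0<\theta<1$, define

$$
F_{p,\theta}=\frac{B^p+\theta f_p(U_\eta,B)+\theta f_p(V_\eta,B)}{m_p},\qquad
f_p(u,b)=\Big[\frac{(b+2u)^p}{p+1}-b^p\Big]\mathbf 1\{u>0\}. \tag{7}
$$

For $\eta=0$ these estimators are homogeneous. The cases $p=1$ and $p=2$ are then $\hat\sigma$ and $\hat D$ of (1), with $\alpha=4\theta/3$.

**Theorem 4.1.** *For every $\sigma$ and every trading scheme, $\mathrm E[F_{p,\theta}]=\sigma^p$ and*

$$
\mathrm{Var}[F_{p,\theta}]\le\mathrm{Var}\Big[\frac{B^p}{m_p}\Big]-\frac{2\theta(1-\theta)\,p^2}{(p+1)^2m_p^2}\,\mathrm E[KB^{2p}].
$$

*The subtracted term is positive whenever trades occur with positive probability.*

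**Proof.** Put $Z_+=f_p(U_\eta,B)$ and $Z_-=f_p(V_\eta,B)$. Given $U>\eta$ and $\Pi$, the body is uniform on $(0,\Pi)$. So on this event $Z_+=\mathrm E[B^p\mid\Pi,\,U>\eta]-B^p$, and off it $Z_+=0$. Therefore

$$
\mathrm EZ_+=0,\qquad-\mathrm E[B^pZ_+]=\mathrm EZ_+^2=\frac{p^2}{(p+1)^2}\,\mathrm E[B^{2p};\,U>\eta]. \tag{8}
$$

The same holds for $Z_-$. It follows that

$$
m_p^2\,\mathrm{Var}[F_{p,\theta}]=\mathrm{Var}[B^p]-2\theta\,\mathrm E[Z_+^2+Z_-^2]+\theta^2\,\mathrm E(Z_++Z_-)^2. \tag{9}
$$

The inequality $(Z_++Z_-)^2\le2(Z_+^2+Z_-^2)$ gives the bound. Any trade in $(0,1)$ produces a wick longer than $\eta$ with positive probability, which proves the last claim. $\square$

### 4.2. Efficiency in liquid markets

Let $v_{\rm RS}\approx0.331$ be the variance of $\hat D_{\rm RS}/\sigma^2$ under continuous trading (Rogers and Satchell, 1991).

**Theorem 4.2.** *Under continuous trading with $\eta=0$, the best weights in (1) are*

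$$
\theta=\frac1{8\ln2-4},\qquad\alpha=\frac2{2+v_{\rm RS}}.
$$

*They give*

$$
\mathrm{Var}[\hat\sigma/\sigma]=\frac\pi2\Big(1-\frac\theta2\Big)-1\approx0.06251,\qquad
\mathrm{Var}[\hat D/\sigma^2]=\frac{2v_{\rm RS}}{2+v_{\rm RS}}\approx0.284.
$$

*The variances of the corresponding estimators (7) tend to these values along any sequence of schemes in which $\eta\to0$ and the longest trade-free subinterval of $[0,1]$ tends to zero in probability.*

**Proof.** Take $\sigma=1$. For $p=1$, put $Z=Z_++Z_-=H-L-2B$. Equation (8) gives $\mathrm E[BZ]=-1/2$. Since $\mathrm E(H-L)^2=4\ln2$ (Parkinson, 1980), we get $\mathrm EZ^2=4\ln2-2$. It remains to minimize

$$
\mathrm E(B+\theta Z)^2=1-\theta+(4\ln2-2)\theta^2 .
$$

For $p=2$, we have $\hat D=\alpha\hat D_{\rm RS}+(1-\alpha)C^2$. Equation (8) gives $\mathrm E[C^2(\hat D_{\rm RS}-C^2)]=-2$, so $\hat D_{\rm RS}$ and $C^2$ are uncorrelated. It remains to minimize $\alpha^2v_{\rm RS}+2(1-\alpha)^2$.

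Along the stated sequences, $U_\eta$ and $V_\eta$ converge in probability to the wicks of the whole path. These are positive almost surely and dominate $U_\eta$ and $V_\eta$. Dominated convergence gives the limits. $\square$

The table compares these values with the numerical values reported by Saichev et al. (2009) for continuous trading and zero drift. Each estimator is normalized to be unbiased in that case. The column "Robust" refers to $\eta=0$.

| Estimator | Variance for $\sigma$ | Variance for $\sigma^2$ | Robust |
|---|---|---|---|
| Close only | 0.5708 | 2 | yes |
| R&S | 0.08186 | 0.331 | no |
| G&K | 0.06379 | 0.27 | no |
| Estimators (1) | 0.06251 | 0.284 | yes |
| Lowest homogeneous bound | 0.06201 | 0.2583 | |

The estimators (1) thus keep 99% of the best homogeneous efficiency for the volatility, and 91% for the variance.

### 4.3. A finite number of trades

**Theorem 4.3.** *Let $\eta=0$, let there be $N-1$ independent uniform trades, and put $\beta_N=\binom{2N}{N}4^{-N}$. Then*

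$$
\mathrm E[\hat D_{\rm RS}/\sigma^2]=\omega_1,\qquad
\mathrm{Var}[\hat\sigma/\sigma]\le\frac\pi2\Big[1-\theta\omega_1+\theta^2\Big(\frac{\omega_1}2+\frac{8\omega_2}{27}\Big)\Big]-1,
$$

*where*

$$
N\omega_1=N+2-(4N+2)\beta_N,\qquad N\omega_2=N+8-8(N+2)\beta_{N+1}.
$$

**Proof.** Take $\sigma=1$. Appendix A.3 shows that $\mathrm E[B^2;U>0]=\omega_1$ and that, for $p=1$, $\mathrm E[Z_+Z_-]\le4\omega_2/27$. The unbiasedness of $\hat D$ gives $\mathrm E\hat D_{\rm RS}=\mathrm E[KB^2]/2=\omega_1$. The variance bound follows from (8) and (9). $\square$

| $N$ | 10 | 100 | 1000 |
|---|---|---|---|
| Mean of $\hat D_{\rm RS}/\sigma^2$ | 0.460 | 0.793 | 0.931 |
| Mean of $\hat D/\sigma^2$ and of $\hat\sigma/\sigma$ | 1 | 1 | 1 |
| Upper bound on $\mathrm{Var}[\hat\sigma/\sigma]$ | 0.291 | 0.147 | 0.100 |

**Remark 4.1.** We do not claim that (1) has a smaller mean squared error than a biased estimator on a single thinly traded day. Its advantage is that its error averages out. Over $n$ independent days with arbitrary volatilities $\sigma_i$ and arbitrary schemes, the average of $F_{2,\theta}$ estimates the average variance with mean squared error at most $2n^{-2}\sum_i\sigma_i^4$.

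## 5. Departures from the model

### 5.1. Nonstationary and price-dependent trading

In this section $\eta=0$. We first show that some assumption on the trade times is unavoidable.

**Theorem 5.1.** *Suppose that, for each $\sigma$, an OHLC estimator has the same expectation for every deterministic set of at most two trade times. Then $f=0$ and $G=0$ almost everywhere, so the estimator is almost surely a function of the close.*

**Proof.** With one trade, the two increments have arbitrary variances $s_1,s_2$. A wick appears when their signs differ. Hence

$$
\iint_{x,y>0}f(\min(x,y),|x-y|)\,\varphi_{s_1}(x)\varphi_{s_2}(y)\,dx\,dy=0 .
$$

This is a Laplace transform in $(x^2,y^2)$, so $f=0$. With two trades, the hypothesis then gives

$$
\iiint G_w(x,y)\,\varphi_{s_1}(x)\varphi_{s_2}(w)\varphi_{s_3}(y)\,dx\,dw\,dy=0
$$

for all $s_1,s_2,s_3>0$. So $G=0$. $\square$

The estimators (1) are nevertheless stable when the trade times lie between two stationary schemes.

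**Theorem 5.2.** *Let the set of trade times satisfy $\mathcal T_-\subset\mathcal T\subset\mathcal T_+$, where $\mathcal T_\pm$ are error-free trading schemes. The set $\mathcal T$ may be nonstationary and may depend on the price. Then*

$$
|\mathrm E\hat\sigma-\sigma|\le\theta\sqrt{\pi/2}\,\big(\mathrm E_+[H-L]-\mathrm E_-[H-L]\big),\qquad
|\mathrm E\hat D-\sigma^2|\le\alpha\big(\mathrm E_+\hat D_{\rm RS}-\mathrm E_-\hat D_{\rm RS}\big),
$$

*where $\mathrm E_\pm$ refers to $\mathcal T_\pm$.*

**Proof.** Neither $U+V$ nor $KB/2$ decreases when trades are added. By Theorem 4.1, they have equal means under $\mathcal T_-$ and equal means under $\mathcal T_+$. Under $\mathcal T$, both means therefore lie in one interval of length $\mathrm E_+[H-L]-\mathrm E_-[H-L]$. The same argument applies to $\hat D_{\rm RS}$ and $KB^2/2$. $\square$

This covers trades obtained by thinning a Poisson measure independent of $W$, at any rate that stays between two constants. The bounds tend to zero as the two constants approach each other.

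### 5.2. Drift and price ticks

**Remark 5.1.** Let $X(t)=\sigma(\gamma t+W(t))$. By the Cameron–Martin formula and the symmetry of $F$,

$$
\mathrm E_\gamma F=\mathrm E_0\big[Fe^{-\gamma^2/2}\cosh(\gamma C/\sigma)\big].
$$

The Schwarz inequality gives, under every error-free scheme,

$$
|\mathrm E_\gamma F-\mathrm E_0F|^2\le\big(\cosh(\gamma^2)-1\big)\,\mathrm{Var}_0[F].
$$

With Theorem 4.1, the relative bias of (1) is thus $O(\gamma^2)$ as $\gamma\to0$, uniformly over schemes.

**Remark 5.2.** Suppose all four prices are rounded to a grid of mesh $\delta$ with an independent uniform offset. The position of the high within its cell is then independent of $(H,C)$. Condition on this position, and consider the event that the rounded high is $i\ge1$ ticks above the rounded open and $j\ge1$ ticks above the rounded close. This event places $(H,H-C)$ in a square of side $\delta$ in the positive quadrant. By Theorem 3.1(i), its probability depends only on $i+j$.

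Consequently, if $(b+2u)^2/3$ is replaced by $(b+2u)(b+2u-2\delta)/3$ in (7), the variance estimator has exactly the mean of the squared rounded return.

## 6. Conclusions

For a driftless Wiener log-price with exact open and close, independent stationary trading changes how often a wick appears and how large the candlestick is. Once the wick exceeds the error bound, the ratio of the excess to the body has the same law as for a continuously observed path. This fact and its two-wick counterpart determine all robust OHLC estimators. The simplest of them are familiar formulas in which the weight of the close depends on the number of wicks.

We have not found the exact minimum variance of a robust homogeneous estimator under continuous trading. By Section 4.2, it lies between about 0.0620 and 0.0625 for the volatility, and between about 0.258 and 0.284 for the variance. Jumps and leverage within the period are outside our model.

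## Appendix A. Extremes of sampled Wiener processes

### A.1. First and last passage

We use the standard first-passage and last-exit decomposition. Let $I$ be an open interval or half-line containing $0$ and $c$. On the event that $X$ leaves $I$ before time 1, let $t$ be the first and $1-t'$ the last time at which $X$ is at an endpoint. Call these endpoints $i$ and $j$, and let $\Delta_{ij}$ be the distance between them. The joint density of $(t,t',i,j,C)$ at $C=c$ is

$$
e_i^0(t)\;\varphi_{\sigma^2(1-t-t')}(\Delta_{ij})\;e_j^c(t'),\qquad t+t'<1. \tag{A.1}
$$

Given these variables, the path on $[t,1-t']$ is a Brownian bridge between the two endpoints. This follows from the strong Markov property, applied once to the path and once to the time reversal of the remaining bridge.

If $I$ has width $d$ and the starting point $x$ has position $x'$ relative to its center, then

$$
\int_0^\infty e^{-\sigma^2k^2t/2}\,e_i^x(t)\,dt=\frac{\sinh k(d/2+ix')}{\sinh kd},\qquad i=\pm1. \tag{A.2}
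$$

See Borodin and Salminen (2002).

### A.2. Distribution of high, low and close for uniform trade times

Take $N-1$ independent uniform error-free trades. Let $\sigma^2$ have the gamma law with shape $N$ and mean $2N/a^2$. The variances of the $N$ increments are then independent exponential variables. So the increments are independent, with density $\frac a2e^{-a|x|}$. It is classical that exit problems for such walks can be solved explicitly (Feller, 1971, Chapter XII). Albrecher and Ivanovs (2017) give related identities for Poisson observation.

For $l<0<h$, $l<c<h$ and $0<s<1$, put

$$
J(c)=\sum_{N\ge1}s^N\,\mathrm{Pr}_N\{H\le h,\ L\ge l,\ C\in dc\}/dc .
$$

Conditioning on the last step gives

$$
J(c)=\frac{sa}2\Big[e^{-a|c|}+\int_l^he^{-a|c-y|}J(y)\,dy\Big].
$$

With $k=a\sqrt{1-s}$, this implies

$$
k^2J-J''=sa^2\delta_0,\qquad J'(h)=-aJ(h),\qquad J'(l)=aJ(l).
$$

This boundary problem has a unique solution. An exponential $e^{\pm kc}$ incident on a boundary satisfies the condition there once its mirror image is added with the factor $-\rho$, where $\rho=(a-k)/(a+k)$. Summing the successive images gives

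$$
J(c)=A\Big[e^{-k|c|}+2\sum_{j\ge1}(-\rho)^je^{-jkw}\cosh(ky_j)\Big],\qquad A=\frac{sa^2}{2k}. \tag{A.3}
$$

Here $w=h-l$, $y_j=|c|$ for even $j$, and $y_j=h+l-c=z$ for odd $j$.

Let $l\to-\infty$, differentiate in $u$, and add the two signs of $c$. The mixed density of $(U,B)$ on $\{U>0\}$ is

$$
4Ak\rho\,e^{-k(b+2u)}. \tag{A.4}
$$

Applying $\partial_u\partial_v=\partial_w^2-\partial_z^2$ to (A.3) instead gives the mixed density of $(U,V,B)$ on $\{U,V>0\}$:

$$
4Ak^2\sum_{j\ge2}(-\rho)^jn_j\,e^{-jkw}\cosh(ky_j), \tag{A.5}
$$

with $n_j$ as in (4). As $(a,s)$ varies, $(k,\rho)$ covers all of $(0,\infty)\times(0,1)$.

### A.3. Moments used in Theorem 4.3

For a homogeneous function of degree two, the expectation under the walk of Appendix A.2 is $2N/a^2$ times the expectation at $\sigma=1$. For $B^2$, the generating function is

$$
\frac{4A}{k^3}=\frac{2s}{a^2(1-s)^2}.
$$

A term equal to $\rho^j$ times this generating function therefore contributes

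$$
\omega_j=\frac1N\,[s^N]\,\frac{s\rho^j}{(1-s)^2},\qquad\rho=\frac{(1-\sqrt{1-s})^2}{s},
$$

to the expectation at $\sigma=1$, where $[s^N]$ extracts a coefficient. The binomial series gives the values of $\omega_1$ and $\omega_2$ in Theorem 4.3. The coefficients of $\rho$ are nonnegative and sum to one, and those of $s/(1-s)^2$ increase. Hence $\omega_j$ is nonnegative and nonincreasing in $j$.

Integrating $b^2$ against (A.4) gives $\mathrm E[B^2;U>0]=\omega_1$.

Next, the $j$th term of (A.5) consists of two exponentials $e^{-k(\kappa_1u+\kappa_2v+\kappa_3b)}$. The triple $(\kappa_1,\kappa_2,\kappa_3)$ equals $(j,j,j\pm1)$ for even $j$ and $(j\pm1,j\mp1,j)$ for odd $j$. Integrating $(u-b/2)(v-b/2)$ gives

$$
\mathrm E[Z_+Z_-]=\sum_{j\ge2}(-1)^jc_j\omega_j,\qquad
c_j=\frac12\sum_\pm\Big[\frac1{\kappa_1\kappa_2\kappa_3}-\frac{\kappa_1+\kappa_2}{2\kappa_1\kappa_2\kappa_3^2}+\frac1{2\kappa_3^3}\Big].
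$$

Explicitly,

$$
c_j=\frac{j^4-j^2+4}{2j(j^2-1)^3}\quad(j\text{ even}),\qquad c_j=\frac1{2j^3}\quad(j\text{ odd}).
$$

For odd $j\ge3$ we have $c_{j+1}\le c_j$. So the terms after the first have a nonpositive sum, and $\mathrm E[Z_+Z_-]\le c_2\omega_2=4\omega_2/27$.
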